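# When Everyone Loses: Expansions in Equilibrium Models of an Electricity Market with Fuel Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Expanding a fuel line or a transmission line can reduce total welfare in a Cournot electricity market. We ask whether it can hurt every load and every producing generator at once. The setting is the model of Ryan, Downward, Philpott and Zakeri, with linear demands and a lossless DC grid, and with a load at each generator's node. Under bounded rationality, such a loss is possible exactly when the fuel lines leaving limited sources contain a cycle. Under full rationality, it is possible exactly when those lines and the grid together contain a cycle. With $n$ fully rational generators and unlimited fuel supplies, some load, some generator or the grid owner always keeps more than $1/(100n)$ of its surplus, and the order $1/n$ is sharp. In the instances that attain it, an arbitrarily small percentage increase in one line's capacity can remove almost all of every participant's surplus. The equilibria are unique, and the bounded rationality model reproduces the initial one exactly but predicts a welfare gain.

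**Index Terms**—Braess paradox, capacity expansion, Cournot competition, network topology.

## I. INTRODUCTION

Proposals for new energy infrastructure are usually debated in terms of winners and losers, and a common principle assigns the cost to the winners. This presumes that winners exist. When generators have market power, even a costless expansion may reduce total welfare, so the presumption needs proof.

Ryan, Downward, Philpott and Zakeri [1] combined a fuel network with a Cournot market on a congested grid. They found welfare-reducing expansions both when generators anticipate congestion and under the bounded rationality assumption of Yao, Adler and Oren [2]. Their fourth example comes close to having no winner: both generators and the main load lose, while a very small load and the grid owner gain. In the traffic paradox of Braess [3], by comparison, every traveler loses.

Conflicts of interest over transmission investment were studied by Sauma and Oren [4]. Generators that anticipate congestion were analyzed on one line in [5] and on networks with loops in [6], [7]. Lin and Bitar [8] characterized when strengthening a line raises generation cost in a two-node supply function model, and Mou and Qin [9] characterized paradoxes in coupled power and traffic networks. Both characterizations concern aggregate costs. Harks and von Falkenhausen [10] bounded by constants the profit and welfare lost through favorable price shocks in multimarket Cournot competition.

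The two questions that we ask have precedents in other models. Milchtaich [11] related the Pareto inefficiency of traffic equilibria to network topology. Kameda and Ui [12] studied market integration that hurts all producers, and measured its severity by the producer hurt least. We know of no corresponding results that cover both producers and consumers in a networked Cournot market.

This paper determines which networks allow an expansion to hurt everyone, and how badly. Section II gives the model. Section III characterizes the immune networks under each rationality assumption, and Section IV finds the order of the worst loss under full rationality with unlimited fuel. Section V constructs the instances behind these results, and Section VI concludes.

## II. MODEL AND NOTATION

The grid $G$ is a connected simple graph with positive reactances. Line $l$ has capacity $K_l$ in each direction. Let $R$ be the set of nodal injection vectors that sum to zero and whose DC flows respect these limits. It is a polytope, symmetric about the origin.

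A load at node $j$ has inverse demand $p_j=a_j-b_jq_j$ with $b_j>0$; this reverses the sign convention of [1]. At other nodes $q_j=0$. There is at least one load. A node has at most one generator, with output $y_i\in[0,V_i]$. We assume throughout that **every generator's node has a load**, however small, so that its price is uniquely determined.

Write $\|q\|^2=\sum_j b_jq_j^2$. Given $y$, the independent system operator (ISO) solves
$$S(y)=\max\{a^Tq-\tfrac12\|q\|^2:\ s=y-q\in R\}.$$
As in [1], this problem does not restrict the sign of $q$. Its solution is unique, and the prices at the loads extend to the remaining nodes so that
$$p^Ts\le p^T\tilde s\qquad\text{for all }\tilde s\in R.\tag{1}$$
The function $S$ is concave, with $\partial S/\partial y_i=p_i$ at each generator.

Fuel source $g$ has supply $Z_g\in(0,\infty]$ and is *limited* if $Z_g<\infty$. Fuel line $gi$ carries $x_{gi}\in[0,U_{gi}]$ at unit cost $c_{gi}\ge0$, and $y_i=\sum_gx_{gi}$. Following [1], generators pay only these costs. The surpluses and the transmission rent are
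$$CS_j=\tfrac12b_jq_j^2,\qquad PS_i=p_iy_i-\sum_gc_{gi}x_{gi},\qquad TR=-p^Ts.$$
Total welfare is $TW=CS+PS+TR$, where an omitted index denotes a sum. By (1) and symmetry, $|p^T\tilde s|\le TR$ for all $\tilde s\in R$.

An *equilibrium* consists of fuel flows that respect the supplies, together with scarcity prices $\omega_g\ge0$ that vanish at sources that are not exhausted. Given $\omega$ and the other outputs, each generator's fuel flows must maximize its revenue less $\sum_g(c_{gi}+\omega_g)x_{gi}$, subject to $U$ and $V$. There are two ways of predicting revenue.

A *fully rational* generator uses the price that the ISO would actually set. With unlimited supplies this is the full rationality game of [1, Sec. IV]. With limited supplies, the definition includes every equilibrium of the version in [1, Sec. II], where generators take their marginal fuel prices as given.

A *boundedly rational* generator holds the nodal price differences fixed, and so expects its price to fall at the rate $\beta=(\sum_j1/b_j)^{-1}$. The equilibrium conditions are then those of [1]: there are marginal fuel prices $\pi_i$ such that
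$$x_{gi}>0\Rightarrow c_{gi}+\omega_g\le\pi_i,\qquad x_{gi}<U_{gi}\Rightarrow c_{gi}+\omega_g\ge\pi_i,\tag{2}$$
$$y_i=\min\{V_i,\ (p_i-\pi_i)^+/\beta\}.\tag{3}$$
By a standard device [13], these are the optimality conditions for maximizing $S(y)-c^Tx-\frac\beta2\sum_iy_i^2$ over feasible fuel flows. Hence $y$ is unique, and the multipliers of one equilibrium are valid for all.

An *expansion* increases some of the capacities $K,U,Z,V$ and leaves the other data unchanged. Primes denote values after it. A generator is *active* if it produces before or after.

*Definition:* An expansion causes a *universal loss* if there are an equilibrium before it with $q\ge0$, and an equilibrium after it, such that every load and every active generator has strictly less surplus in the second.

Let $H$ be the bipartite graph of fuel lines, including those of capacity zero, that leave the initially limited sources. The pair $(G,H)$ is *immune* if no universal loss occurs for any choice of loads, generators, costs, capacities and additional unlimited sources. All equilibria are in pure strategies, and uniqueness refers to $x$, $y$ and $q$.

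## III. EXISTENCE OF UNIVERSAL LOSSES

Under bounded rationality, immunity does not depend on the grid.

**Theorem 1:** Under bounded rationality, $(G,H)$ is immune if and only if $H$ has no cycle. If $H$ has a cycle, opening one fuel line can cause a universal loss between unique equilibria, both with zero transmission rent.

*Proof:* See Appendix A for immunity and Example 3 for the converse.

The small local loads count in this theorem. With unlimited supplies, Appendix A also proves an aggregate version: under bounded rationality, whenever an expansion reduces $CS+TR$, some generator gains.

Under full rationality, the two networks must be considered together. The graph $G\cup H$ has no cycle exactly when the grid is radial and no limited source is joined to two nodes.

**Theorem 2:** Under full rationality, and for any reactances, $(G,H)$ is immune if and only if $G\cup H$ has no cycle. Otherwise a universal loss can occur between unique equilibria. If $G$ itself has a cycle, it can result from expanding one transmission line, with two generators using only unlimited sources, and the transmission rent can fall as well.

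*Proof:* See Appendix A for immunity. Example 1 covers every grid with a cycle, and Example 4 covers every radial grid with a shared limited source.

## IV. SEVERITY WITH UNLIMITED FUEL SUPPLIES

Now count the grid owner as a participant, with surplus $TR$. In the spirit of [12], we measure a loss by the largest fraction of its surplus that any participant keeps.

**Theorem 3:** Let there be $n$ fully rational generators and unlimited fuel supplies.

(a) Take any grid and expansion, any initial equilibrium with $q\ge0$ and $q\ne0$, and any final equilibrium. At least one of the quantities $CS_j$, $PS_i$, $TR$ ends above $1/(100n)$ times its initial value.

(b) For every $w\ge2$ and even $n\ge100w$, there is an instance in which multiplying one line's capacity by $w/(w-1)$ leaves each of these quantities below $17w/n$ times its initial, positive value. Both equilibria are unique. Under bounded rationality the instance has the same initial equilibrium, and the expansion raises total welfare.

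*Proof:* See Appendix B for (a) and Example 2 for (b).

Taking $w=2$ shows that the order $1/n$ is sharp. Taking both $w$ and $n/w$ large makes the relative expansion arbitrarily small and the loss arbitrarily close to total.

## V. EXAMPLES OF UNIVERSAL LOSS

Fuel lines of $H$ that are not mentioned have capacity zero. Other unspecified capacities are large enough never to bind. Every load has positive consumption in each equilibrium below.

### A. Effect of Enlarging a Transmission Line

**Example 1.** Here the expansion congests a second line and turns both generators into local monopolists. Let 1, 2, 3 be consecutive nodes on a cycle of $G$. Place loads at these three nodes only, and generators of capacity $V$ at nodes 2 and 3.

Eliminating the other nodes from Kirchhoff's equations leaves an equivalent network. In it, two nodes have positive mutual susceptance whenever $G$ joins them directly or through eliminated nodes [14]. We therefore obtain a triangle, and scale its susceptances on 12, 23, 13 to $u,v,1$. With voltage angle $\theta_2=0$,
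$$s_1=(1+u)\theta_1-\theta_3,\quad s_2=-u\theta_1-v\theta_3,\quad s_3=(1+v)\theta_3-\theta_1.$$
The limits on lines 12 and 23 have the form $|\theta_1|\le k_1$ and $|\theta_3|\le k_3$. The derivatives of the ISO's objective with respect to these angles are
$$\lambda_1=up_2+p_3-(1+u)p_1,\qquad\lambda_3=p_1+vp_2-(1+v)p_3.$$

Set $\epsilon=1/(2+2v)$, $h_2=2(u+v\epsilon)$, $h_3=1$, and
$$b_1=\frac{1+v}{1+u-\epsilon},\qquad b_2=\frac1{2h_2},\qquad b_3=1.$$
Define a base point by $y_2=y_3=V$, $\bar\theta_1=M$ and $\bar\theta_3=(1+u)M+2+u$, so that $\bar q_1=2+u$. Choose prices $\bar p$ with $\lambda_1=\Lambda$ and $\lambda_3=0$, which determines them up to a common level. Put $a_j=\bar p_j+b_j\bar q_j$ and $k_3=\bar\theta_3+\epsilon$. The expansion raises $k_1$ from $M$ to $M+1$. We will fix $\Lambda$, $M$, $V$ and the price level in that order.

Consider outputs $y_i=V-z_i$ in the box $0\le z_i\le h_i$, and write $\Delta p=p-\bar p$. Before the expansion, take $\theta_1=M$ and $\theta_3=\bar\theta_3+t$, where
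$$t=\frac{vb_2z_2-(1+v)z_3}{b_1+v^2b_2+(1+v)^2}\in[-1,\epsilon).$$
Then $\lambda_3=0$ and
$$\Delta p=\bigl(-b_1t,\ b_2(z_2-vt),\ z_3+(1+v)t\bigr).\tag{4}$$
After the expansion, take both angles at their upper limits. Then
$$\Delta p=\bigl(1+v,\ b_2(z_2-h_2/2),\ b_3(z_3-h_3/2)\bigr),\tag{5}$$
and $\lambda_3\ge1+v-v/4-(1+v)/2>0$. Fix $\Lambda$ so large that $\lambda_1>0$ throughout the box in both cases. These dispatches are then optimal.

We will arrange that the equilibrium moves from $z=0$ to $z=h$, where $\Delta p=(1+v,\frac14,\frac12)$. The change in rent is
$$-\Delta p^T\bar s-p'^T(s'-\bar s)=-\tfrac14(u+v+uv)M+\text{const},$$
where the constant depends only on $u,v,\Lambda$. Fix $M>0$ so that this is negative.

In (4), the slope $\sigma_i=\partial p_i/\partial z_i$ is a constant less than $b_i$ for $i=2,3$. Choose $\gamma_i$ with $\max\{\sigma_i,b_i/2\}<\gamma_i<b_i$. Give generator $i$ a free fuel line of capacity $V-h_i$ and a second line with cost $\bar p_i-\gamma_iV$. On the box, its profit is a constant plus
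$$V(\Delta p_i-\gamma_iz_i)-z_i\Delta p_i.\tag{6}$$
Fix $V$ so large that consumption is positive on the box, and that (6) is strictly decreasing in $z_i$ under (4) and strictly increasing under (5).

Finally, raise the price level, which does not affect dispatch. Make it so high that the costs are nonnegative and $p_i>b_iV$ for all outputs in both grids. By Lemma 4(i) in Appendix A, outputs below $V-h_i$ are then strictly dominated. Thus the unique equilibria are $z=0$ before and $z=h$ after.

All three prices rise, so all loads lose. The rent falls, and generator $i$'s profit changes by $Vh_i(b_i/2-\gamma_i)-b_ih_i^2/2<0$. ∎

**Example 2.** Here the expansion uses up the spare capacity of two other lines. It makes the outputs of two groups of generators nearly perfect complements, a situation in which quantity competition is known to depress output (cf. [15]).

Let $w\ge2$, let $n\ge100w$ be even, and put $L=n/(4w)\ge25$. The grid consists of:

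- a ring $0,1,\dots,7$ with chords 15, 26 and 37, all of reactance 1;
- a node 8, joined to 0 and to 4 by lines of reactance $1/2$;
- a node 9, joined to 8 by a line of capacity $n/4$;
- two groups of $n/2$ pendant nodes, attached to nodes 0 and 4 respectively.

Each pendant node has a generator of capacity 1 and unit cost 3, and a load $p=4-nLq$. The other loads are
$$p_2=2-2q_2/n,\qquad p_6=6-2q_6/n,\qquad p_9=4-q_9/n.$$
Thus $\beta=1/(2n+1/L)$. Chords 15 and 37 have capacity $w/14$. Chord 26 has capacity $2\kappa/7$, and the expansion raises $\kappa$ from $w-1$ to $w$.

*Dispatch.* Let $Y$ be total output. Let $u$ be the output of the first group minus that of the second, and let $z$ be the corresponding difference in consumption. Put $\zeta=u-z$ and $\xi=q_6-q_2$.

The angle differences $\phi_k=\theta_k-\theta_{k+4}$, with indices modulo 8, satisfy $\phi_{k+4}=-\phi_k$. Subtracting Kirchhoff's equations at opposite ring nodes gives
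$$4\phi_k-\phi_{k-1}-\phi_{k+1}=\zeta,\,0,\,\xi,\,0\qquad(k=0,1,2,3).$$
Hence the chord flows are $\phi_1=(\xi+\zeta)/14$, $\phi_2=2\xi/7$ and $\phi_3=(\xi-\zeta)/14$. Their limits become
$$|u-z|+|\xi|\le w,\qquad|\xi|\le\kappa.\tag{7}$$

The ISO divides consumption equally within each group. With $Q_1$ the total pendant consumption and $Q_2=q_2+q_6$, its objective is
$$\Bigl[4Y-\frac{LQ_1^2}2-\frac{Q_2^2+q_9^2}{2n}\Bigr]+\Bigl[2\xi-\frac{\xi^2}{2n}-\frac{Lz^2}2\Bigr].$$
The first bracket is constrained only by $Q_1+Q_2+q_9=Y$ and $|q_9|\le n/4$. Its optimal value has derivative $4-D$, where $D=D(Y)$ solves
$$Y=D/L+nD+\min\{nD,n/4\}.$$
The three terms on the right are $Q_1$, $Q_2$ and $q_9$. The function $D$ is increasing with slope at most $1/n$, equals $\beta Y$ for $Y\le n/2$, and satisfies $0.74<D(n)<0.75$.

The second bracket is constrained only by (7). Its optimal value is concave and even in $u$, so its derivative is $-\mu(u)$ with $\mu$ odd and nondecreasing. For $u\ge0$,
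$$\mu(u)=L(u-w+\kappa)^+\quad\text{as long as this is at most }3/2.\tag{8}$$
Indeed, $\xi=\kappa$ and $z=(u-w+\kappa)^+$ are then optimal, with multiplier $Lz$ on $u-z+\xi\le w$ and multiplier $2-\kappa/n-Lz>0$ on $\xi\le\kappa$.

The profit per unit is therefore $1-D-\mu(u)$ in the first group and $1-D+\mu(u)$ in the second.

*Every equilibrium has $\mu=0$.* By symmetry assume $u\ge0$, and suppose $\mu>0$. Then $u>0$, so some generator in the first group produces. Its profit is nonnegative, so $\mu\le1$, and $\mu$ has slope $L$ near $u$.

No generator in that group gains by reducing output, so each produces at most $1/L$. Thus $Y\le4w<n/2$, where $D$ has slope $\beta$. The first-order conditions now give
$$y_i\le\frac{1-D-\mu}{L+\beta}<\min\Bigl\{1,\frac{1-D+\mu}{L+\beta}\Bigr\}\le y_j$$
for every $i$ in the first group and $j$ in the second. This contradicts $u>0$.

*Before the expansion.* By (8), $\mu=0$ exactly when $|u|\le1$. In this range marginal profit is at least $1/4-1/n>0$. Since $u\ge0$, a generator in the second group can raise its output without leaving the range, so that group is at capacity. Then $u\ge0$ forces the first group to capacity too. Conversely, unilateral deviations from full output keep $|u|\le1$ and are unprofitable. Full output is the unique equilibrium.

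*After the expansion.* Now $\mu=0$ forces $u=0$, where $\mu$ has slope $L$. As above, each output is at most $1/L$, and $D=\beta Y$. The first-order conditions force every output to equal
$$y^*=\frac1{L+(n+1)\beta}.$$
Against these outputs, a generator's profit on $[0,y^*+1/L]$ is a concave quadratic, stationary at $y^*$. Beyond that interval its profit per unit is negative. So this is an equilibrium, and it is unique.

*Welfare.* Since $0.49<n\beta<0.5$, the value $D'=n\beta y^*$ lies between $1.8w/n$ and $2w/n$. At both equilibria $z=0$ and $\xi=\kappa$, so $q_2,q_6=(nD\mp\kappa)/2>0$ and
$$TR=\frac n4\Bigl(D-\frac14\Bigr)^++\kappa\Bigl(2-\frac\kappa n\Bigr).$$
Table I follows. Each consumption falls below $8w/n$ of its initial value, and each load's surplus falls by the square of its ratio. Profits fall below $16w/n$ of their initial values, and the rent below $17w/n$.

**TABLE I.** Full rationality equilibria in Example 2

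| | Before | After |
|---|---|---|
| Each pendant consumption, times $nL$ | $>0.74$ | $<2w/n$ |
| $q_2$ and $q_6$ | $>0.36n$ | $<1.5w$ |
| $q_9$ | $n/4$ | $<2w$ |
| Each $PS_i$ | $>1/4$ | $<4w/n$ |
| $TR$ | $>0.12n$ | $<2w$ |

Under bounded rationality, full output satisfies (2) and (3) with $\pi_i=3$ in both grids. Total welfare then rises by $2-(2w-1)/(2n)>0$. This proves Theorem 3(b). ∎

### B. Effect of Enlarging Fuel Lines

**Example 3.** Assume bounded rationality. Let $H$ have a cycle through nodes $1,\dots,m$ and sources $g_1,\dots,g_m$, where $g_i$ is joined to nodes $i$ and $i+1$ modulo $m$. Put $\delta=1/(2m)$.

Each of these nodes has a generator and a load $p=54+m-mq$, and $V_i=1$ for $i\ge3$. The grid is uncongested, so $\beta=1$ and the common price is $54+m-\sum_iy_i$. The fuel data are as follows.

- Source $g_1$ has supply 12, and costs 29 at node 1 and 34 at node 2.
- Each $g_i$ with $i\ge2$ has supply 1 and costs $2\delta$ at node $i+1$. At node $i$ it costs 6 if $i=2$, and 0 otherwise.
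- An unlimited source costs $42-2\delta$ at node 2.

The expansion opens the line from $g_1$ to node 2.

Initially, each $g_i$ sends its whole supply to node $i$, and node 2 buys $\delta$ from the unlimited source. The price is $43-\delta$. Conditions (2) and (3) hold with
$$\omega_1=2-\delta,\quad\omega_i=36-2\delta\ \ (i\ge2),\quad\pi_1=31-\delta,\quad\pi_2=42-2\delta,$$
and $\pi_i=\omega_i$ for $i\ge3$. The inequality in (2) is strict on every unused open line, so the flows are unique.

Afterwards, $g_1$ sends 8 units to node 1 and 4 to node 2, and every other $g_i$ sends its unit to node $i+1$. The price is 43. The conditions hold with
$$\omega_1=5,\quad\omega_i=34-2\delta(m+1-i)\ \ (i\ge2),\quad\pi_1=34,\quad\pi_2=39,$$
and again $\pi_i=\omega_i$ for $i\ge3$. All the sources $g_i$ must be exhausted. Since $6+\omega_2>39$ and $42-2\delta>39$, node 2 can use only $g_1$. This determines the other flows successively around the cycle.

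The price has risen, so every load loses. Generator 1's profit falls from $168-12\delta$ to $155-2\delta$, and generator 2's from $37+\delta^2$ to $36$. Every other profit falls from $43-\delta$ to $43-2\delta$. ∎

**Example 4.** Assume full rationality. Let $G$ be radial, and let a limited source be joined to nodes 1 and 2. Give one line on the path between them capacity 3. The loads are $p_1=41-2q_1$ and $p_2=69-2q_2$, and $V=(4,15)$. The line can be congested only from 1 to 2, so
$$p_1=\min\{55-y_1-y_2,\ 47-2y_1\},\qquad p_2=\max\{55-y_1-y_2,\ 63-2y_2\}.$$

The limited source has supply 1. It costs 8 at node 1, over a line of capacity 1, and 0 at node 2. Unlimited fuel costs 30 at node 1 and 23 at node 2. The expansion raises the capacity of node 1's line from the unlimited source from 1 to 4, and that of node 2's line from the limited source from 0 to 1.

Generator 1's marginal revenue is always at least 31. Initially it fills its line from the unlimited source. It also receives the scarce unit, which it wants if $\omega=0$ and which must be used if $\omega>0$. So $y_1=2$ before the expansion, and $y_1=4$ after it.

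Generator 2 always produces at least 1, and beyond that its marginal cost is 23. It therefore maximizes
$$y_2\max\{32-y_1-y_2,\ 40-2y_2\}.$$
The unique maximizer is 15 when $y_1=2$, and 10 when $y_1=4$.

After the expansion, generator 2 takes the whole scarce unit if $\omega<23$. If $\omega>22$, generator 1 refuses the unit and it must still be used. Thus it goes to generator 2. The values $\omega=0$ and $\omega'=22.5$ support these unique equilibria, and Table II shows the universal loss. The rent rises here, but both loads would still lose if it were rebated to them in proportion to consumption. ∎

**TABLE II.** Equilibria in Example 4

| | $y$ | $p$ | $PS_1$ | $PS_2$ | $CS_1$ | $CS_2$ | $TR$ |
|---|---|---|---|---|---|---|---|
| Before | (2, 15) | (38, 38) | 38 | 225 | 2.25 | 240.25 | 0 |
| After | (4, 10) | (39, 43) | 36 | 223 | 1 | 169 | 12 |

## VI. CONCLUSION

In this model, cycles decide whether an expansion can hurt every load and generator. Under bounded rationality only cycles of scarce fuel matter, while under full rationality any cycle in the combined network suffices. The two models can agree exactly on the existing market, and yet one can predict a gain from an upgrade where the other predicts a near-total loss.

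The constants in Theorem 3 have not been optimized. The full rationality results use demands that remain linear away from equilibrium, as in [1], and we have not treated an ISO that imposes $q\ge0$. We also leave open whether, with unlimited supplies, a fuel expansion alone can cause a universal loss between unique equilibria on a meshed grid.

## APPENDIX A
## IMMUNITY OF ACYCLIC NETWORKS

**Lemma 4:** (i) On a fixed grid, reduce $y_i$ by $t>0$, and mark the resulting dispatch and prices with tildes. Then
$$\|q-\tilde q\|^2\le t(\tilde p_i-p_i)\qquad\text{and}\qquad0<\tilde p_i-p_i\le b_it.$$
(ii) For any optimal dispatches before and after an expansion,
$$y^T(p'-p)\ge(CS+TR)-(CS'+TR').$$

*Proof:* (i) We have
$$t(\tilde p_i-p_i)=(\tilde p-p)^T(y-\tilde y)=\|q-\tilde q\|^2+(\tilde p-p)^T(s-\tilde s).$$
The last term is nonnegative, by (1) for both dispatches. The norm is positive because total consumption changes, and its square is at least $(\tilde p_i-p_i)^2/b_i$. Both claims follow.

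(ii) Since $s\in R\subseteq R'$, we have $s^T(p'-p)\ge TR-TR'$. Also $q^T(p'-p)=CS-CS'+\frac12\|q-q'\|^2$. Add these relations. ∎

In a universal loss, $q\ge0$ and $CS'_j<CS_j$ imply that
$$q_j>0\quad\text{and}\quad p_j'>p_j\qquad\text{at every load}.\tag{9}$$
In particular, some generator is active and every generator's price rises.

*Proof of immunity in Theorem 1:* Suppose that a universal loss occurs. For active generators, write $i\to j$ if some limited source $g$ has $x'_{gi}<x_{gi}$ and $x'_{gj}>x_{gj}$. A directed cycle of this relation would give a closed walk in $H$ that traverses no line in both directions, and hence a cycle in $H$. So some active generator $i$ has no successor.

Consider a line with $x'_{gi}<x_{gi}$. Either $g$ is unlimited or its total use falls strictly, so $\omega'_g=0$. Since $x'_{gi}<U'_{gi}$ and $x_{gi}>0$, condition (2) gives
$$\pi_i'\le c_{gi}\le\pi_i.$$
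If such a line exists, (3) and $p'_i>p_i$ give $y'_i\ge y_i$. If none exists, $y'_i\ge y_i$ is immediate. As $i$ is active, $y_i'>0$, and so $p'_i>\pi'_i$.

On lines with $x'_{gi}>x_{gi}$, condition (2) gives $c_{gi}\le\pi_i'$. Thus the fuel bill of $i$ increases by at most $\pi_i'(y'_i-y_i)$, and
$$PS'_i-PS_i\ge(p'_i-p_i)y_i+(p'_i-\pi'_i)(y'_i-y_i)>0.$$
This is a contradiction. ∎

With unlimited supplies no generator has a successor, so this calculation applies to every active generator whose price rises. By Lemma 4(ii), there is such a generator whenever $CS+TR$ falls. This proves the aggregate statement in Section III.

*Proof of immunity in Theorem 2:* No limited source is shared, so each generator has its own least-cost function $C_i$, with purchases from $g$ bounded by $\min\{U_{gi},Z_g\}$. A feasible deviation cannot increase $\sum_g\omega_gx_{gi}$, because sources with $\omega_g>0$ are exhausted. Hence each equilibrium output maximizes the actual profit $p_i(y)y_i-C_i(y_i)$. An expansion can only lower $C_i$.

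Suppose that a universal loss occurs. We find a generator that could have kept its old profit.

First, $y'\le y$. Otherwise some generator has $y_i'>y_i$ and could return to $y_i$. By Lemma 4(i) and (9), it would receive a price above $p_i$, so it could not have lost.

Next, flows on a tree are constrained only by the line capacities. By (1), a line whose ends have different prices is therefore saturated toward the higher price. Let $\underline p$ be the lowest initial price at a load. The set $\{j:p_j\le\underline p\}$ has nonnegative net exports and positive consumption, so it contains a generator $i$ with $y_i>0$. That node has a load, so $p_i=\underline p$.

Let this generator deviate to $y_i$ in the final equilibrium. The resulting outputs satisfy $\tilde y\le y$. Suppose that $\tilde p_i<\underline p$, and put $T=\{j:\tilde p_j<\underline p\}$. Every line leaving $T$ is saturated outward at its new capacity, so
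$$\sum_{j\in T}\tilde s_j\ge\sum_{j\in T}s_j.$$
But $\tilde y\le y$, and $\tilde q_j>q_j$ at every load in $T$, including node $i$. This gives the opposite strict inequality. Hence $\tilde p_i\ge p_i$, and so $PS_i'\ge PS_i$, a contradiction. ∎

## APPENDIX B
## BOUND ON SEVERITY

The idea is that each generator's initial decision not to withhold shows that the grid can absorb its output cheaply. If all outputs collapse, one generator can profitably use that capacity.

*Proof of Theorem 3(a):* Let $\rho=1/(100n)$, and suppose that every $CS_j$, every $PS_i$ and $TR$ ends at or below $\rho$ times its initial value. Since $q\ge0$, no load's price falls. The least-cost functions $C_j$ are convex with $C_j(0)=0$, and the expansion can only lower them.

Put $A_j=p'_jy_j-C_j(y_j)\ge PS_j\ge0$, and let $A=A_i$ be the largest of these numbers. Lemma 4(ii) gives
$$nA\ge PS+y^T(p'-p)\ge(1-\rho)TW>0.$$
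Therefore
$$TW'\le\rho\,TW\le A/99.\tag{10}$$

*Step 1: $y'_j\le\rho y_j$ for every $j$.* Suppose that $y'_j>0$. Halving this output strictly raises the price, and so earns more than $PS'_j/2$. Thus $PS_j'>0$, which implies $PS_j>0$ and $y_j>0$.

Let $\tau=\min\{1,y'_j/y_j\}$. A deviation to $\tau y_j$ in the final equilibrium receives a price of at least $p_j'$. It earns at least $\tau A_j\ge\tau PS_j$. Hence $\tau\le\rho$, as required.

*Step 2: feasible injections.* For each $j$ with $y_j>0$, halve its output in the initial equilibrium, and mark the resulting dispatch with tildes. Its profit would be at least $PS_j/2+(\tilde p_j-p_j)y_j/2$, so $(\tilde p_j-p_j)y_j\le PS_j\le A$.

Put $d^j=2(q-\tilde q)$, and let $e_j$ be the $j$th unit vector. Lemma 4(i), together with the symmetry and convexity of $R$, gives
$$\|d^j\|^2\le2A,\qquad y_je_j-d^j=2(s-\tilde s)\in4R.\tag{11}$$

Let $\hat y$ be $y'$ with its $i$th entry replaced by $y_i/10$. By Step 1, $\hat y=\sum_j\tau_jy_je_j$, where the sum is over the initial producers, $\tau_j\ge0$, and $\sum_j\tau_j\le0.11$. Set $\hat q=\sum_j\tau_jd^j$. By (11),
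$$\hat s=\hat y-\hat q\in R\subseteq R',\qquad\|\hat q\|^2\le2(0.11)^2A=0.0242A.$$

*Step 3: a profitable deviation.* The dispatch $\hat q$ is feasible in the expanded grid, and $|p'^T(\hat s-s')|\le2TR'$. Expanding the ISO's objective about $q'$ gives
$$S'(\hat y)\ge S'(y')+p'^T(\hat q-q')-\tfrac12\|\hat q-q'\|^2\ge S'(y')+p'_i\Bigl(\frac{y_i}{10}-y'_i\Bigr)-E,$$
where $E=2TR'+2CS'+\|\hat q\|^2$.

Let $p_i^\circ$ be the price that generator $i$ receives if it deviates to $y_i/20$ in the final equilibrium. Concavity of $S'$, applied at that deviation and then at $y'$, gives
$$S'(\hat y)\le S'(y')+p'_i\Bigl(\frac{y_i}{20}-y'_i\Bigr)+p_i^\circ\frac{y_i}{20}.$$
Comparing the two bounds, the deviation has revenue at least $p'_iy_i/20-E$. Its cost is at most $C_i(y_i)/20$. Hence $PS'_i\ge A/20-E$, and (10) yields
$$0.05A\le PS_i'+E\le2TW'+0.0242A<0.045A.$$
This contradicts $A>0$. ∎
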